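# Limit distributions of isotonic estimators for grouped data in several dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A density on $(0,\infty)^d$, $d\ge2$, that is non-increasing in each coordinate is estimated by maximum likelihood from the counts in cubes of side $h$. Consider a point near which the gradient is Lipschitz and has negative components. If $h\to0$ and $nh^{d+1}/\log^4n\to\infty$, the error in estimating the class averages of the density near this point is approximated by a stationary field: the isotonic regression on $\mathbb Z^d$ of a linear function plus white noise. This gives a normal limit for wide classes, a non-normal limit for $h\sim cn^{-1/(d+2)}$, and a distributional approximation for the narrower classes in this range. It also gives conservative confidence intervals that require no estimates of nuisance parameters.

*MSC:* 62G07; 62G20

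*Keywords:* Block decreasing density; Confidence interval; Counts; Isotonic regression; Limit distribution; Random field

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $(0,\infty)^d$ that is non-increasing in each coordinate. The data are grouped in cubes of side $h=h_n$, so that what is recorded is

$$n_k=\#\{i:X_i\in C_k\},\qquad C_k=\prod_{i=1}^d((k_i-1)h,\,k_ih],\qquad k\in\{1,2,\dots\}^d. \tag{1}$$

Such data arise in distance sampling when several components of an object's displacement are recorded in classes. The non-parametric maximum likelihood estimator (NPMLE) is an isotonic regression of the counts.

For $d=1$, the effect of grouping was worked out by Zhang et al. (2001) for a piecewise linear estimator. The limit is normal if $nh^3\to\infty$ and $nh^5\to0$. It is that of Grenander's estimator if $nh^3\to0$, and a third law appears when $h\sim cn^{-1/3}$. Tang et al. (2012) found the same pattern for current status data on a grid, and they used the third law to set confidence intervals in all three cases. Both papers localize the estimator between nearby points at which a cumulative sum diagram touches its concave or convex envelope.

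That device is not available for $d\ge2$. The NPMLE is then a max–min of averages over upper and lower sets, and its level sets can extend along the contours of $f$. Polonik (1998) discusses the estimator for ungrouped data. Global risk bounds for the corresponding least squares estimator are given by Chatterjee et al. (2018) and Han et al. (2019), and Anevski and Pastukhov (2018) find limit distributions when the grid does not change with $n$. Han and Zhang (2020) obtain pointwise limits for a different estimator, in which the upper and lower sets are replaced by rectangles, and Deng et al. (2021) base confidence intervals on it. Han and Zhang remark that a limit theory for the least squares estimator itself is hard to expect, because there are too many upper sets.

Here such a theory is developed for the NPMLE from grouped data, in every dimension $d\ge2$. Section 2 gives a crude uniform bound on the error. In Section 3 it is shown that the isotonic regression of a strictly increasing linear function plus white noise is insensitive to distant boundary values, however small the slope. It therefore defines a stationary field $V(\mu)$ on $\mathbb Z^d$, indexed by the slope $\mu$.

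The main result is Theorem 4.1. Near a point where $f$ has a Lipschitz gradient with negative components, the error of the NPMLE is a multiple of $V(\mu_n)$ plus a small remainder, provided that $h\to0$ and $nh^{d+1}/\log^4n\to\infty$. The critical width $n^{-1/(d+2)}$ lies inside this range. At that width the limit is non-normal, and its logarithmic tail behavior is found exactly. Confidence intervals that are valid over the whole range are given in Section 5. No limit theorem is claimed for narrower classes or for ungrouped data.

## 2. Consistency

Let $p_k=\int_{C_k}f$, $f_k=p_k/h^d$ and $Y_k=n_k/(nh^d)$. The likelihood involves $f$ only through the non-increasing array $(f_k)$. It is maximized by the least squares projection $(\hat f_k)$ of $(Y_k)$ on the non-increasing arrays. The projection may be computed on any cube $\{1,\dots,m\}^d$ that contains the occupied classes, and $\hat f_k=0$ outside it; see Robertson et al. (1988, Section 1.5).

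Three standard properties of isotonic regression on a finite set are used below. It preserves inequalities between data arrays, it commutes with the addition of constants, and it is a contraction in the Euclidean norm.

The counts may be generated by placing $n$ uniform variables in disjoint intervals $I_k\subset[0,1]$ of lengths $p_k$. By the theorem of Komlós et al. (1975), this can be done so that the number of them in $[0,t]$ is
$$nt+\sqrt n\,\{W_n(t)-tW_n(1)\}+O_P(\log n)$$
uniformly in $t$, where $W_n$ is a Brownian motion. Let $\zeta_k$ be the increment of $W_n$ over $I_k$ divided by $\sqrt{p_k}$; if $p_k=0$, take an auxiliary normal variable. The $\zeta_k$ are independent and standard normal. With $\varepsilon_n=\log n/(nh^d)$,

$$Y_k=f_k+\Big(\frac{f_k}{nh^d}\Big)^{1/2}\zeta_k-\frac{f_kW_n(1)}{\sqrt n}+O_P(\varepsilon_n) \tag{2}$$

uniformly in $k$.

**Theorem 2.1.** *There are random variables $K_n=O_P(1)$ such that*

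$$|\hat f_k-f_k|\le K_n\big(\sqrt{f_k\varepsilon_n}+\varepsilon_n\big)\quad\text{for all }k. \tag{3}$$

*In particular, if $h\to0$ and $\varepsilon_n\to0$, the NPMLE is consistent at every continuity point of $f$ in $(0,\infty)^d$.*

**Proof.** By Lévy's modulus of continuity, $p_k\zeta_k^2\le O_P(1)(p_k+1/n)\log n$ uniformly in $k$. Also $f_k/\sqrt n\le\{f_k/(nh^d)\}^{1/2}$. So (2) gives (3) with $Y_k$ in place of $\hat f_k$. The functions
$$t\mapsto t+K_n(\sqrt{t\varepsilon_n}+\varepsilon_n)\qquad\text{and}\qquad t\mapsto\{t-K_n(\sqrt{t\varepsilon_n}+\varepsilon_n)\}^+$$
are non-decreasing on $[0,\infty)$, the second because it is convex, non-negative and zero at $0$. Their values at $f_k$ form two non-increasing arrays that enclose $(Y_k)$. They therefore enclose $(\hat f_k)$. □

## 3. Localization

In this section the order is reversed, so that isotonic means non-decreasing. The positive constants $c$, $C$ and $R_0$ depend only on $d\ge2$. Let $B_R=\{j\in\mathbb Z^d:|j|_\infty\le R\}$.

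An *edge* is a pair $e=(j,l)$ with $l=j+\mathbf e_i$ for some coordinate vector $\mathbf e_i$, and $\nabla u(e)=u_l-u_j$. For a function $J$ on edges, put
$$\operatorname{div}J(j)=\sum_i\{J(j,j+\mathbf e_i)-J(j-\mathbf e_i,j)\}.$$
If $v$ has finite support, then

$$\sum_jv_j\operatorname{div}J(j)=-\sum_eJ(e)\nabla v(e). \tag{4}$$

For a finite set $D$, let $\partial D$ be the set of sites outside $D$ that are adjacent to $D$, and let $E(D)$ be the set of edges with an endpoint in $D$. Call $u$ a *fit* to $Y$ in $D$ if there is a function $J$, called a *flow*, such that

$$\nabla u\ge0,\quad J\ge0,\quad J\,\nabla u=0\ \text{ on }E(D),\qquad Y-u=\operatorname{div}J\ \text{ on }D. \tag{5}$$

These are the Kuhn–Tucker conditions for minimizing $\sum_D(Y-u)^2$ subject to $\nabla u\ge0$, with the values on $\partial D$ held fixed. So the isotonic regression of $Y$ on a rectangle $Q$ is a fit in $D$ whenever $D\cup\partial D\subset Q$. An isotonic function is a fit to itself.

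The first lemma is a discrete form of Kato's inequality from the theory of elliptic equations.

**Lemma 3.1.** *Let $u$ and $\tilde u$ be fits in $D$ to $Y$ and $\tilde Y$, with flows $J$ and $\tilde J$, and let $w=u-\tilde u$. If $\chi\ge0$ and $\chi w^+=0$ on $\partial D$, then*

$$\sum_D\chi w^+\le\sum_D\chi(Y-\tilde Y)^++\sum_{E(D)}(J+\tilde J)|\nabla\chi|. \tag{6}$$

*In particular, if $Y\le\tilde Y+\delta$ in $D$ and $u\le\tilde u+\delta$ on $\partial D$, then $u\le\tilde u+\delta$ in $D$.*

**Proof.** Let $s$ be the indicator of $\{w>0\}$. Since $\chi s$ vanishes on $\partial D$, (4) and (5) give
$$\sum_D\chi w^+=\sum_D\chi s(Y-\tilde Y)+\sum_{E(D)}(J-\tilde J)\nabla(\chi s).$$
Consider the term of an edge $(j,l)$. If $s_j=s_l$, it is at most $(J+\tilde J)|\nabla\chi|$. If $s_j=0$ and $s_l=1$, then $\nabla u>\nabla\tilde u\ge0$. So $J=0$, and the term is $-\tilde J\chi_l\le0$. If $s_j=1$ and $s_l=0$, then similarly $\tilde J=0$, and the term is $-J\chi_j\le0$. This proves (6). For the last assertion, add $\delta$ to $\tilde u$ and $\tilde Y$ and take $\chi=1$. □

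Now let $\xi_j$, $j\in\mathbb Z^d$, be independent standard normal variables. For $\mu\in(0,\infty)^d$, write
$$\theta_j=\mu\cdot j,\qquad \mu_*=\min_i\mu_i,\qquad \mu^*=\max_i\mu_i,\qquad \tau=\mu^*/\mu_*.$$
Given $\omega>0$, let $\bar\xi_j=\max\{-\omega,\min(\xi_j,\omega)\}$. Let $u^{D,\pm}$ minimize $\sum_D(\theta+\bar\xi-u)^2$ among isotonic functions equal to $\theta\pm\omega$ outside $D$. Both are fits to $\theta+\bar\xi$ in $D$, and Lemma 3.1 gives
$$\theta-\omega\le u^{D,-}\le u^{D,+}\le\theta+\omega.$$
It also shows that a fit to $\theta+\bar\xi$ in $D$ lies between $u^{D,-}$ and $u^{D,+}$ if it is within $\omega$ of $\theta$ on $\partial D$. Hence the gap $w^D=u^{D,+}-u^{D,-}$ decreases as $D$ increases.

Hajek (1996) used extreme boundary conditions and a comparison of surface with volume to prove uniqueness of balanced loads on a lattice. In his problem the flows are bounded by the demands. Here they have no such bound, and the main step is to show that their average is at most logarithmic, even for small $\mu$. Writing the noise as a divergence for this purpose is an idea from the analysis of random matchings (Ambrosio et al., 2019).

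**Lemma 3.2.** *If $R\ge R_0$, $\omega\le R$ and $4(d+2)\,\omega\log R\le\mu_*R$, then*
$$E\,w_0^{B_{2R}}\le C\tau\,\frac{\log^2R}{R}.$$

**Proof.** Let $D=B_R$ and
$$\lambda=\frac{(d+2)\log R}{R},\qquad\rho_j=e^{-\lambda|j|_\infty},\qquad\kappa=e^{-\lambda(R+1)},\qquad\chi=(\rho-\kappa)^+,\qquad Z=\sum_{B_{R+1}}\rho_j.$$
Then $\chi$ vanishes outside $D$, $\kappa\le R^{-d-2}$ and $4\lambda\omega\le\mu_*$. If $R_0$ is large, then $\lambda\le1$, so that $|\nabla\chi(j,l)|\le2\lambda\rho_l$ on $E(D)$, and
$$\sum_D\chi=Z-\kappa|B_{R+1}|\ge Z/2\ge1/2.$$

There is a function $G$ on $\mathbb Z^d$ with $\operatorname{div}\nabla G=1_{\{0\}}$ and $|\nabla G(j,l)|\le C(1+|j|)^{1-d}$. It is a multiple of the potential kernel of simple random walk if $d=2$, and of the Green function if $d\ge3$ (Lawler and Limic, 2010, Theorems 4.3.1 and 4.4.4). Let
$$g=\sum_{z\in D}\bar\xi_z\nabla G(\cdot-z),\qquad\Gamma=\max_{E(D)}|g|.$$
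Then $\operatorname{div}g=\bar\xi$ on $D$. The $\bar\xi_z$ are independent and symmetric, with $|\bar\xi_z|\le|\xi_z|$. So for $e\in E(D)$, $g(e)$ is sub-Gaussian with variance factor at most
$$C\sum_{z\in B_{2R+1}}(1+|z|)^{2-2d}\le C\log R.$$
There are at most $CR^d$ such edges, and therefore $E\Gamma\le C\log R$.

Let $u$ be either of $u^{D,\pm}$, let $J$ be a flow for it, and let $v=u-\theta$. Then $|v|\le\omega$, $\bar\xi-v=\operatorname{div}J$ on $D$, and $J\nabla v=-J\nabla\theta$. Sums over edges are taken over $E(D)$. Applying (4) to $v\mp\omega$, which vanishes outside $D$, gives the crude bound

$$\sum J\,\nabla\theta=\sum_D(v\mp\omega)(\bar\xi-v)\le4\omega^2|D|. \tag{7}$$

Next apply (4) to $\chi v$, using $\nabla(\chi v)=\chi_l\nabla v+v_j\nabla\chi$. The result is
$$\sum J\chi_l\nabla\theta=\sum_D\chi v(\bar\xi-v)+\sum Jv_j\nabla\chi\le\sum_D\chi v\bar\xi+2\lambda\omega\sum J\rho_l.$$
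Here $\chi_l=\rho_l-\kappa$, $\nabla\theta\ge\mu_*$ and $2\lambda\omega\le\mu_*/2$. So, by (7),

$$\tfrac12\mu_*\sum J\rho_l\le\sum_D\chi v\bar\xi+4\kappa\omega^2|D|. \tag{8}$$

Since $u$ is isotonic, $\nabla v\ge-\mu^*$, and so $\nabla(\chi v)\ge-\frac32\mu^*\rho_l$. The increments of the finitely supported function $\chi v$ sum to zero. Their absolute values therefore sum to twice the sum of their negative parts, which is at most $3d\mu^*Z$. By (4),
$$\sum_D\chi v\bar\xi=-\sum g\,\nabla(\chi v)\le3d\mu^*\Gamma Z.$$
Substituting this in (8), and using $4\lambda\omega\le\mu_*$ again,
$$\sum J\rho_l\le6d\tau\Gamma Z+2\kappa\omega|D|/\lambda.$$
This holds for both $u^{D,+}$ and $u^{D,-}$, so (6) gives

$$\sum_D\chi w^D\le24d\tau\lambda\Gamma Z+8\kappa\omega|D|. \tag{9}$$

Finally, if $j\in D$, then $D\subset j+B_{2R}$. Hence $w_j^D\ge w_j^{j+B_{2R}}$, and the right side has the same distribution as $w_0^{B_{2R}}$. Take expectations in (9) and divide by $\sum_D\chi$ to obtain
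$$E\,w_0^{B_{2R}}\le48d\tau\lambda\,E\Gamma+16\kappa\omega|D|\le C\tau\frac{\log^2R}R.\qquad\square$$

Let $u^Q$ denote the isotonic regression of $\theta+\xi$ on a rectangle $Q$. Let $\mathcal Q_R$ be the class of rectangles with $B_{2R+1}\subset Q\subset B_{R^2}$.

**Theorem 3.3.** *For every $\mu\in(0,\infty)^d$, the limits*
$$V_j(\mu)=\lim_{N\to\infty}\big(u_j^{B_N}-\theta_j\big),\qquad j\in\mathbb Z^d,$$
*exist almost surely and in $L^1$, and $V_j$ is obtained from $V_0$ by shifting $\xi$ by $j$. If $R\ge R_0$ and $\log^{3/2}R\le c\mu_*R$, then*

$$E\max_{Q\in\mathcal Q_R}|u_0^Q-V_0|\le C\tau\frac{\log^2R}R. \tag{10}$$

**Proof.** Let $R$ be as stated, and put
$$\omega=\{(4d+4)\log R\}^{1/2},\qquad M=\max_{B_{R^2}}|\xi_j|,\qquad\Delta_R=\max_{Q,Q'\in\mathcal Q_R}|u_0^Q-u_0^{Q'}|.$$
For $Q\in\mathcal Q_R$ we have $|u^Q-\theta|\le M$. So $\Delta_R\le2M$, and $\Delta_R\le w_0^{B_{2R}}$ on the event $M\le\omega$. Also $P\{M>\omega\}\le CR^{-2}$ and $EM^2\le C\log R$. Lemma 3.2 and the Cauchy–Schwarz inequality now give $E\Delta_R\le C\tau\log^2R/R$.

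The conditions on $R$ also hold for $R_k=2^kR$. Hence
$$\sum_{k\ge0}E\Delta_{R_k}\le C\tau\log^2R/R.$$
The classes $\mathcal Q_{R_k}$ and $\mathcal Q_{R_{k+1}}$ have the member $B_{R_k^2}$ in common. It follows that $u_0^Q$, $Q\in\mathcal Q_{R_k}$, converges as $k\to\infty$, uniformly in $Q$, almost surely and in $L^1$. The limit satisfies (10).

For fixed $j$ and large $N$, the cube $B_N-j$ belongs to some $\mathcal Q_{R_k}$, with $k\to\infty$ as $N\to\infty$. So $u_0^{B_N-j}$ has the same limit, which consequently depends on neither $R$ nor $j$. Applying this to the shifted noise gives the assertions about $V_j$. □

Thus $V(\mu)$ is stationary and $\theta+V$ is isotonic. By (10), the law of $V_0$ can be simulated with one isotonic regression per draw.

**Lemma 3.4.** (a) *$V_0$ is symmetrically distributed about $0$, and $\mu\mapsto V_0(\mu)$ is continuous in $L^1$.*

(b) *For $t>0$,*
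$$P\{V_0\ge t\}\le\exp\Big(-\max\Big\{\frac{t^2}2,\ \frac{t^{d+2}}{(d+2)!\,\mu_1\cdots\mu_d}\Big\}\Big).$$

(c) *$P\{V_0\ne\xi_0\}\le(4d+2)e^{-\mu_*^2/8}$, and $P\{|V_0|\ge\frac12\min(\mu_*,1)\}\ge1/(4d+2)$.*

**Proof.** Replacing $\xi_j$ by $-\xi_{-j}$ changes the sign of $u_0^{B_N}$, which gives the symmetry. Each $u_0^Q$ is Lipschitz in $\mu$, and (10) is uniform on compact sets of $\mu$. This gives the continuity.

For (b), let $a_j=(t-\theta_j)^+$ if $j\ge0$ coordinatewise, and $a_j=0$ otherwise. The sum $\sum a_ju_j^{B_N}$ is a Lipschitz function of $\xi$ with constant $\|a\|_2$. By Gaussian concentration, the logarithm of its centered moment generating function at $1$ is at most $\|a\|_2^2/2$ (Boucheron et al., 2013, Theorem 5.5). Since $EV_j=0$, Fatou's lemma gives
$$E\exp\Big(\sum a_jV_j\Big)\le\exp(\|a\|_2^2/2).$$
If $V_0\ge t$, then $V_j\ge a_j$ on the support of $a$, because $\theta+V$ is isotonic. So $P\{V_0\ge t\}\le\exp(-\|a\|_2^2/2)$. Finally $\|a\|_2^2\ge t^2$, and

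$$\|a\|_2^2\ge\int_{[0,\infty)^d}\{(t-\mu\cdot y)^+\}^2\,dy=\frac{2t^{d+2}}{(d+2)!\,\mu_1\cdots\mu_d}. \tag{11}$$

For (c), let $s\le\mu_*/2$, and suppose that $|V_j|<s$ at the origin and its $2d$ neighbors. Then, for large $N$, $u^{B_N}$ increases strictly along every edge at the origin. By (5), $V_0=\xi_0$, and in particular $|\xi_0|<s$. Hence both $P\{V_0\ne\xi_0\}$ and $P\{|\xi_0|\ge s\}$ are at most $(2d+1)P\{|V_0|\ge s\}$. Take $s=\mu_*/2$ and use (b) for the first assertion. Take $s=\frac12\min(\mu_*,1)$ for the second. □

## 4. Asymptotic distributions

From now on, fix $x_0\in(0,\infty)^d$. Suppose that $f$ has a Lipschitz gradient in a neighborhood of $x_0$, and that $b_i=-\partial_if(x_0)>0$ for all $i$. Then $f(x_0)>0$. Let $k_n$ be the index of the class that contains $x_0$, and put
$$\sigma_n=\Big(\frac{f(x_0)}{nh^d}\Big)^{1/2},\qquad\mu_n=\frac h{\sigma_n}(b_1,\dots,b_d),\qquad r_n=(\sigma_nh\log^2n)^{2/3}.$$
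The components of $\mu_n$ are the differences between neighboring classes, in units of the standard error. The condition on the class width is

$$h\to0,\qquad nh^{d+1}/\log^4n\to\infty. \tag{12}$$

**Theorem 4.1.** *Let $d\ge2$ and assume (12). For each $n$, the counts and the field $V(\mu_n)$ can be defined on one probability space so that, for every fixed $j\in\mathbb Z^d$,*
$$\hat f_{k_n-j}-f_{k_n-j}=\sigma_nV_j(\mu_n)+\mathcal R_{nj},$$
*where $\mathcal R_{nj}=O_P(r_n)$ and $\mathcal R_{nj}=o_P(\min\{\sigma_n,h\})$.*

**Proof.** Write $\sigma=\sigma_n$ and $\mu=\mu_n$; the ratio $\tau$ does not depend on $n$. Let $\xi_j=\zeta_{k_n-j}$, and complete this array with independent standard normal variables. It is enough to treat $j=0$, since the same argument applies with $k_n-j$ in place of $k_n$.

Condition (12) says that $\sigma^2\log^4n=o(h)$. Together with $d\ge2$, this gives

$$r_n=o(h),\qquad\sigma^2\log n=o(r_n),\qquad n^{-1/2}=O(\sigma h),\qquad\sigma h=o(r_n). \tag{13}$$

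By Taylor's theorem, as long as $h|j|$ is small,

$$f_{k_n-j}=f_{k_n}+\sigma\theta_j+O\{h^2(1+|j|)^2\}. \tag{14}$$

By (3), $\hat f_k-f_k=O_P(\sigma\sqrt{\log n})$ uniformly over the classes near $x_0$. Passing to subsequences, we may suppose that one of the following two cases holds for all $n$.

*Case 1: $\mu_*\ge3\log n$.* By (14) and the preceding bound, with probability tending to one, $\hat f$ is strictly monotone along all edges at $k_n$. Then $\hat f_{k_n}=Y_{k_n}$ by (5). Also $P\{V_0=\xi_0\}\to1$ by Lemma 3.4(c). So (2) gives
$$\mathcal R_{n0}=O_P(\sigma h+n^{-1/2}+\sigma^2\log n).$$
By (13) this is $O_P(r_n)$ and $o_P(h)$. It is $o_P(\sigma)$ because $h\to0$ and $\sigma\log n\to0$.

*Case 2: $\mu_*<3\log n$.* Now $h/\sigma=O(\log n)$, so $h^{d+2}=O(\log^2n/n)$. Hence
$$r_n/\sigma=(h^2\log^4n/\sigma)^{1/3}\to0,$$
and it remains to show that $\mathcal R_{n0}=O_P(r_n)$. Take
$$R=\lceil r_n^{1/2}/h\rceil,\qquad\omega=\log n.$$
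Since $R\ge(\sigma/h^2)^{1/3}$, $R$ exceeds a positive power of $n$. Also $Rh\to0$ and $R\le n$ eventually. Moreover,
$$\frac{\mu_*R}{\log^2n}\asymp\Big(\frac h{\sigma^2\log^4n}\Big)^{1/3}\to\infty.$$
So Lemma 3.2 and (10) apply for large $n$.

For $j\in Q=B_{2R+1}$, put
$$\tilde Y_j=(Y_{k_n-j}-f_{k_n})/\sigma,\qquad\tilde u_j=(\hat f_{k_n-j}-f_{k_n})/\sigma.$$
Then $\tilde u$ is a fit to $\tilde Y$ in $D=B_{2R}$. Let $\delta=\max_Q|\tilde Y-\theta-\xi|$. On $Q$ we have $\{f_{k_n-j}/(nh^d)\}^{1/2}=\sigma\{1+O(Rh)\}$, and $\max_Q|\xi|=O_P(\sqrt{\log n})$. So (2), (13) and (14) give
$$\sigma\delta=O_P\big(R^2h^2+\sigma Rh\sqrt{\log n}+n^{-1/2}+\sigma^2\log n\big)=O_P(r_n).$$
Similarly, (3) and (14) give
$$\max_Q|\tilde u-\theta|=O_P(\sqrt{\log n}+r_n/\sigma).$$

Thus, with probability tending to one, $|\xi|\le\omega$ and $|\tilde u-\theta|\le\omega$ on $Q$. On this event, Lemma 3.1 shows that
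$$u_0^{D,-}-\delta\le\tilde u_0\le u_0^{D,+}+\delta,\qquad u_0^{D,-}\le u_0^Q\le u_0^{D,+}.$$
Therefore, by Lemma 3.2 and (10),
$$|\tilde u_0-V_0|\le\delta+w_0^D+|u_0^Q-V_0|=O_P\Big(\frac{r_n}\sigma+\frac{\log^2n}R\Big).$$
Since $\sigma\log^2n/R\le\sigma h\,r_n^{-1/2}\log^2n=r_n$, the proof is complete. □

We have $n\sigma_n^2h^d=f(x_0)$, and so $\min(\sigma_n,h)=O(n^{-1/(d+2)})$. Theorem 4.1 and Lemma 3.4(b) then show that, under (12) and for fixed $j$ and $t>0$,

$$\limsup_{n\to\infty}P\big\{n^{1/(d+2)}|\hat f_{k_n-j}-f_{k_n-j}|>t\big\}\le2\exp\Big(-\frac{t^{d+2}}{(d+2)!\,f(x_0)\,b_1\cdots b_d}\Big). \tag{15}$$

Let $z_k$ be the center of $C_k$, so that $f_k=f(z_k)+O(h^2)$ near $x_0$. A continuous estimator is obtained by multilinear interpolation between the centers:
$$\hat f_n(x_0)=\sum_j\alpha_{nj}\hat f_{k_n-j},\qquad\alpha_{nj}=\prod_{i=1}^d\big(1-|(x_0-z_{k_n-j})_i|/h\big)^+.$$
At most $2^d$ weights are non-zero, all with $j\in B_1$, and they sum to one. The interpolation reproduces affine functions. So under (12),

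$$\hat f_n(x_0)-f(x_0)=\sigma_n\sum_j\alpha_{nj}V_j(\mu_n)+o_P(\min\{\sigma_n,h\})+O(h^2). \tag{16}$$

### 4.1. $n^{1/(d+2)}h\to\infty$

**Theorem 4.2.** *If $nh^{d+2}\to\infty$ and $nh^{d+4}\to0$, then*
$$(c_nnh^d)^{1/2}\big(\hat f_n(x_0)-f(x_0)\big)\Rightarrow N(0,f(x_0)),$$
*where $c_n=1/\sum_j\alpha_{nj}^2$.*

**Proof.** Condition (12) holds, $h^2=o(\sigma_n)$, and $1\le c_n\le2^d$. All components of $\mu_n$ tend to infinity. So by Lemma 3.4(c), $V_j=\xi_j$ for all $j\in B_1$ with probability tending to one. The result follows from (16). □

### 4.2. $h\sim cn^{-1/(d+2)}$

Here $c$ is an arbitrary positive constant.

**Theorem 4.3.** *Suppose that $h\sim cn^{-1/(d+2)}$, and let*
$$\gamma=\{f(x_0)/c^d\}^{1/2},\qquad\mu=(c/\gamma)(b_1,\dots,b_d).$$
*Then, in the sense of finite-dimensional distributions,*
$$\Big\{n^{1/(d+2)}\big(\hat f_{k_n-j}-f(z_{k_n-j})\big)\Big\}_{j\in\mathbb Z^d}\Rightarrow\{\gamma V_j(\mu)\}_{j\in\mathbb Z^d}.$$
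*Along any subsequence on which $\alpha_{nj}\to\alpha_j$ for all $j$,*
$$n^{1/(d+2)}\big(\hat f_n(x_0)-f(x_0)\big)\Rightarrow\gamma\sum_j\alpha_jV_j(\mu).$$

**Proof.** Condition (12) holds, $n^{1/(d+2)}\sigma_n\to\gamma$, $\mu_n\to\mu$ and $h^2=o(\sigma_n)$. Combine Theorem 4.1 and (16) with the continuity in Lemma 3.4(a). □

The next result describes the limit further. By part (a), $V_0$ is not normal for any $\mu$. Its tail exponent $d+2$ is the analogue of the exponent $3$ for Chernoff's law (Groeneboom, 1989). By part (b), when $d$ is large and the slopes are equal, $V_0$ is close to a normal variable Winsorized at half the difference between neighboring classes.

**Theorem 4.4.** (a) *For fixed $\mu$, as $t\to\infty$,*
$$\log P\{V_0>t\}\sim-\frac{t^{d+2}}{(d+2)!\,\mu_1\cdots\mu_d}.$$

(b) *If $\mu_1=\dots=\mu_d=2\nu$, then*
$$E\big|V_0-\max\{-\nu,\min(\xi_0,\nu)\}\big|\le(\pi/d)^{1/2}.$$

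**Proof.** The upper bound in (a) is Lemma 3.4(b). For the lower bound, let $s=t+2\sqrt t$. Let $a_j=(s-\theta_j)^+$ for $j\ge0$, and $a_j=0$ otherwise. Put
$$\psi_j=\sqrt t+\mu_*\big(|j|_1-s/\mu_*-1\big)^+.$$
The function $\theta+a$ is isotonic. Along an edge on which $\psi$ changes, the change is at most $\mu_*$ and $a$ vanishes at both ends. So $\theta+a-\psi$ is also isotonic.

If $\xi\ge a-\psi$ everywhere, then $u_0^{B_N}\ge s-\sqrt t$ for all $N$, and so $V_0>t$. This event has probability at least
$$\prod_{j:\,a_j>0}P\{\xi_0\ge a_j\}\ \prod_jP\{\xi_0\ge-\psi_j\}.$$
The second product tends to one, because $\sum_je^{-\psi_j^2/2}=O(t^de^{-t/2})$. The logarithm of the first is at least $-\|a\|_2^2/2-O(t^d\log t)$. Finally, $\|a\|_2^2$ is asymptotic to the right side of (11), by Riemann approximation. This proves (a).

For (b), put
$$\eta_j=(\xi_j-\nu)^+,\qquad\eta_j'=(-\xi_j-\nu)^+,\qquad p=E\eta_0,\qquad\tilde u=\theta+\xi-\eta+\eta'.$$
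Then $\tilde u-\theta$ is the Winsorized noise, and $\tilde u$ is isotonic. Let $J(j,l)=\eta_j\eta_l'/(dp)$ on the edges within $Q=B_N$, and $J=0$ elsewhere. Since $J\nabla\tilde u=0$, the Kuhn–Tucker conditions show that $\tilde u$ is the isotonic regression on $Q$ of $\tilde Y=\tilde u+\operatorname{div}J$. For $j\in B_{N-1}$,
$$\theta_j+\xi_j-\tilde Y_j=\eta_j\Big(1-\frac1{dp}\sum_i\eta'_{j+\mathbf e_i}\Big)-\eta_j'\Big(1-\frac1{dp}\sum_i\eta_{j-\mathbf e_i}\Big).$$
As $\eta_j\eta_j'=0$, this has second moment at most $2(E\eta_0^2/p)^2/d$.

The ratio $E\eta_0^2/p$ is the mean of the density proportional to $ye^{-\nu y-y^2/2}$ on $(0,\infty)$. It decreases in $\nu$ and equals $(\pi/2)^{1/2}$ at $\nu=0$. So the second moment is at most $\pi/d$. At the remaining $O(N^{d-1})$ sites of $Q$ it is bounded. By the contraction property and the Cauchy–Schwarz inequality,
$$|Q|^{-1}\sum_{j\in Q}E|u_j^Q-\tilde u_j|\le(\pi/d)^{1/2}+o(1).$$

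Let $R=\lceil(2N)^{1/2}\rceil$. For all but a vanishing proportion of $j\in Q$, the rectangle $Q-j$ belongs to $\mathcal Q_R$. For these $j$, $E|u_j^Q-\theta_j-V_j|\to0$ uniformly, by (10). The result follows by stationarity. □

### 4.3. $h=o(n^{-1/(d+2)})$

Now $\mu_n\to0$. The field still describes the error, and the remainder is of smaller order than the error itself.

**Theorem 4.5.** *Assume (12) and $nh^{d+2}\to0$. Then the Lévy distance between the distributions of*
$$h^{-1}\big(\hat f_{k_n}-f(z_{k_n})\big)\qquad\text{and}\qquad h^{-1}\sigma_nV_0(\mu_n)$$
*tends to zero. The error $\hat f_{k_n}-f(z_{k_n})$ is $O_P(n^{-1/(d+2)})$, and*
$$\liminf_{n\to\infty}P\Big\{|\hat f_{k_n}-f(z_{k_n})|>\tfrac13h\min_ib_i\Big\}\ge\frac1{4d+2}.$$

**Proof.** By Theorem 4.1, the two displayed variables differ by $o_P(1)$. The upper bound follows from (15). The lower bound follows from Lemma 3.4(c), because $\sigma_n\mu_*=h\min_ib_i$ and $\mu_*\le1$ eventually. □

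This is an approximation by a law that changes with $n$. The exact order of $V_0(\mu)$ as $\mu\to0$ is not determined here.

## 5. Confidence intervals

The law of $V_0(\mu_n)$ depends on $f(x_0)$ and on the gradient, but it is always symmetric. So the convex hull method of Kuchibhotla et al. (2024) can be used.

Fix an integer $S\ge2$. From the $n$ class labels, draw $S$ disjoint random subsamples of size $\lfloor n/S\rfloor$; this needs only the counts. Let $\hat f^{(1)},\dots,\hat f^{(S)}$ be the resulting NPMLEs, which are independent. With $\mathbf 1=(1,\dots,1)$, let
$$L_n=\min_{s\le S}\hat f^{(s)}_{k_n+\mathbf 1},\qquad U_n=\max_{s\le S}\hat f^{(s)}_{k_n-\mathbf 1}.$$

**Theorem 5.1.** *Under the assumptions of Theorem 4.1,*
$$\liminf_{n\to\infty}P\{L_n\le f(x_0)\le U_n\}\ge1-2^{1-S},$$
*and $U_n-L_n=O_P(h+n^{-1/(d+2)})$.*

**Proof.** Each coordinate of $z_{k_n+\mathbf 1}$ exceeds that of $x_0$ by at least $h/2$. So for large $n$,
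$$f_{k_n+\mathbf 1}\le f(x_0)-\tfrac13h\sum_ib_i.$$
Condition (12) holds for the subsamples. By Theorem 4.1, $\hat f^{(s)}_{k_n+\mathbf 1}-f_{k_n+\mathbf 1}$ is a symmetric variable plus $o_P(h)$. Hence
$$P\{\hat f^{(s)}_{k_n+\mathbf 1}>f(x_0)\}\le\tfrac12+o(1).$$
By independence, $P\{L_n>f(x_0)\}\le2^{-S}+o(1)$. The same bound holds for $P\{U_n<f(x_0)\}$. The statement about the length follows from (14) and (15). □

With $S=6$, the asymptotic coverage exceeds $96\%$, whichever of the three cases applies. Data that are ungrouped, or grouped too finely for (12), can first be regrouped with $h\asymp n^{-1/(d+2)}$, in the spirit of Bickel and Fan (1996). The interval then has length $O_P(n^{-1/(d+2)})$, which is the local minimax rate for estimating $f(x_0)$ (Pavlides, 2012).
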